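# Gradual Domain Adaptation via the Relative Motion of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradual domain adaptation for two balanced classes whose shapes are unknown, nonparametric and possibly overlapping. Existing guarantees that do not deteriorate with the number $T$ of domains rest on margins, expansion, or a known manifold of distributions. We show that the drift itself can replace these assumptions. Split each shift into a displacement of each class and a deformation of Wasserstein size at most $\rho$, and suppose that the classes keep moving relative to each other by a distance $s$ in three independent directions. Then $n$ unlabeled samples per domain and a source classifier that merely beats chance give *excess* risk
$$\widetilde O\Big(\big(\rho+\sqrt{(d+p)/n}\,\big)/s\Big)$$
in all later domains simultaneously. Here $d$ is the feature dimension and $p$ is the pseudo-dimension of the hypothesis class. We prove that both terms are optimal. As a consequence, small random displacements of the classes stop error propagation along every sufficiently gradual sequence of subgaussian distributions on which better-than-chance classification is possible.

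## 1 Introduction

In gradual domain adaptation, a learner receives labels for a source distribution $P_0$ and only unlabeled samples from a slowly changing sequence $P_1,\dots,P_T$. The central question is when the error stays controlled as $T$ grows. The usual methods pass labels from one domain to the next, so they need some property of the distributions that repairs earlier mistakes.

Saberi et al. [SNE+24] make this explicit. They require every $P_t$ to lie on a known manifold of favorable distributions, and they obtain bounds independent of $T$ for Gaussian mixtures and for expandable, well-separated classes. In the second case, each class is moved by its own map, whose Jacobian is within $2\epsilon$ of the identity. Their Theorem 4.5 assumes $\epsilon\le\eta/(14R)$, where $\eta$ bounds the step size and $R$ is the radius of the data. Each step is then a displacement of each class plus a deformation smaller than $\eta$. Their Theorem 4.6 uses pure displacements.

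In that work, this structure limits an adversary. We observe that it also carries information. When two overlapping classes move differently, the change in their mixture reveals which part of the mass belongs to which class. We prove that a few consecutive unlabeled domains determine the *labeled* risk of every hypothesis, up to a common increasing affine transformation and a small error. The previous classifier is needed only to build test functions and to tell which class is which. Its error does not enter the next bound.

This has three consequences.

1. **No propagation, without separation** (Theorem 2.3). The excess risk is governed by the ratio of deformation to relative displacement. Apart from subgaussian tails, the only assumption on an individual domain is that some hypothesis beats chance.
2. **Arbitrary sequences become learnable after a small perturbation** (Theorem 3.1). For a fixed path perturbed by small Brownian displacements, the population excess risk decreases as $\widetilde O(T^{-1/2})$.
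3. **The rate is optimal** (Theorem 4.1). In the worst case the error must grow for about $1/s$ steps. Without relative motion, it grows linearly until it reaches a constant.

Section 1.1 discusses earlier work. Section 2 gives the method and the main theorem, Section 3 treats random displacements, and Section 4 gives the lower bounds. Section 5 concludes, and the proofs are in the appendices.

### 1.1 Previous Works

Kumar et al. [KML20] bound the error of gradual self-training by $e^{O(T)}(\alpha_0+\widetilde O(n^{-1/2}))$, where $\alpha_0$ bounds the source loss and the best margin loss in each domain. For isotropic Gaussians they recover the Bayes classifier from infinite data. Wang et al. [WLZ22] and He et al. [HWLZ24] obtain an additive bound containing the source error, the total Wasserstein length of the path, and $T/\sqrt n$. Recent work such as [CZT+26, HCW+26] constructs intermediate domains by flows. Using a variant of the expansion condition of Wei et al. [WSCM21], Saberi et al. [SNE+24] state a bound $O(\alpha+\eta)$, where $\alpha$ bounds the best error in each domain.

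Outside Gaussian models, these bounds do not approach the best achievable risk along a long path with overlapping classes. Ours does. Its hypotheses are incomparable with theirs, since it requires relative motion.

Zhang et al. [ZSMW13] identify class-wise location and scale changes under a linear independence condition, with the class shapes supplied by a labeled source. Hunter et al. [HWH07] identify mixtures of translates of one symmetric shape. Classes can also be learned from unlabeled datasets that have fixed class-conditionals and different class proportions [dPNS13, LNMS19, RMGL22]. Here the proportions are fixed, and the shapes are unknown and may change completely over time.

Separating two superimposed moving signals is a classical problem in vision [SM90, BBHP92] and in stellar spectroscopy [Had95]. Our identity (3) is a form of the three-frame constraint of Bergen et al. [BBHP92], and of the cross-relation used in blind channel identification [XLTK95]. Our contribution is a sharp, dimension-free stability theorem for this problem, valid for arbitrary shapes under adversarial deformation, together with its consequences for learning.

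### 1.2 Notations and Definitions

Each $P_t$ is a distribution on $\mathbb R^d\times\{\pm1\}$ with equally likely labels and class-conditionals $P_t^\pm$. We write $\nu(f)=\int f\,d\nu$ and set
$$\mu_t=\tfrac12(P_t^++P_t^-),\qquad D_t=\tfrac12(P_t^+-P_t^-),\qquad m_t=\int x\,dD_t(x).$$
Thus $m_t$ is half the difference of the class means. The learner receives $n$ independent samples from each marginal $\mu_t$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $x^{\otimes2}=xx^\top$, and $\mathcal W_2$ for the quadratic Wasserstein distance. A law is $\sigma$-subgaussian if $\mathbb E e^{\xi\cdot(X-\mathbb EX)}\le e^{\sigma^2|\xi|^2/2}$ for all $\xi$.

The class $\mathcal H$ has pseudo-dimension at most $p$, where $p\ge1$. It consists of $C^2$ functions $h:\mathbb R^d\to[-1,1]$ with $|\nabla h|\le1/\gamma$ and $\|\nabla^2h\|\le1/\gamma^2$. An example is $\tanh((w\cdot x+b)/\gamma)$ with $|w|\le1$. The risk
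$$R_t(h)=\tfrac12\big(1-D_t(h)\big)$$
is the zero-one error of predicting $+1$ with probability $(1+h(x))/2$. We assume that maxima over $\mathcal H$ are attained; otherwise one uses near-maximizers.

## 2 The Proposed Method: Adaptation via Relative Motion

We measure separately how the classes change shape and how they move.

**Definition 2.1 (Deformation).** The sequence has deformation at most $\rho$ if, for each $t$ and each sign, the mean-centered versions of $P_{t-1}^\pm$ and $P_t^\pm$ are within $\rho$ in $\mathcal W_2$.

**Definition 2.2 (Relative motion).** Let $s>0$, $k\ge3$ and $B\ge1$. The sequence has $(s,k,B)$-relative motion if, for every $t\ge k$, the vectors
$$u_j=m_{t-j}-m_t,\qquad j=1,\dots,k,$$
have length at most $Bs$, and every subspace of dimension at most two is at distance at least $s$ from one of them.

To see the mechanism, suppose that $\rho=0$ and center every domain at its mean. Let $\nu_j$ be the centered marginal of domain $t-j$, let $S=\nu_0$, and let $D$ be $D_t$ in the same coordinates. Define
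$$C_uf(x)=\frac{f(x+u)+f(x-u)}2,\qquad A_uf(x)=\frac{f(x+u)-f(x-u)}2 .$$
The two classes are displaced by $u_j$ and $-u_j$, so
$$\nu_j(f)=S(C_{u_j}f)+D(A_{u_j}f). \tag{1}$$
If $u_j$ is known, we can solve $A_{u_j}f=h$ and read the labeled quantity $D(h)$ from unlabeled data.

To find $u_j$, take a function $\varphi$ that is multiplied by $e^{i\alpha_j}$ under translation by $u_j$, and by $e^{i\alpha_l}$ under translation by $u_l$. Then
$$\nu_j(\varphi)=\cos\alpha_j\,S(\varphi)+i\sin\alpha_j\,D(\varphi), \tag{2}$$
and likewise for $l$. Eliminating $D(\varphi)$ gives
$$\sin\alpha_l\;\nu_j(\varphi)-\sin\alpha_j\;\nu_l(\varphi)+\sin(\alpha_j-\alpha_l)\,\nu_0(\varphi)=0. \tag{3}$$

Two difficulties remain. First, plane waves are poor test functions in high dimension, because the Fourier transform of $D$ can be exponentially small at all bounded frequencies even when the classes are easy to distinguish. We build test functions from the previous classifier instead. Second, the common scale of the $u_j$ is determined much less accurately than their directions. We show that an error in this scale essentially multiplies $D$ by a positive constant, which does not change the best hypothesis.

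We now define the two ingredients of the algorithm, in units where $\gamma=1$.

**Probes.** Let $q=\min(d,4)$. For a function $g$, a matrix $W\in\mathbb R^{d\times q}$ with orthonormal columns, and $\xi\in\mathbb R^q$, put
$$\varphi_{W,\xi}(x)=\mathbb E_{z\sim\mathcal N(0,\Lambda^2I_q)}\Big[e^{i\xi\cdot(W^\top x-z)}\,g(x-WW^\top x+Wz)\Big].$$
We call this a *probe* when $|\xi|\le\Lambda'$. For $y$ in the range of $W$, it satisfies $\varphi_{W,\xi}(x+y)=e^{i\xi\cdot W^\top y}\varphi_{W,\xi}(x)$.

**A right inverse of $A_v$.** For $v\ne0$, let $e=v/|v|$, and let $\chi(x)$ be $(1+e\cdot x)/2$ clipped to $[0,1]$. Define $L_vh=G/|v|+J$, where
$$G(x)=\int_0^{e\cdot x}h(x-\lambda e)\,d\lambda,\qquad h^\flat(x)=h(x)-\frac12\int_{-1}^1h(x+\lambda v)\,d\lambda,$$
$$J(x)=2\sum_{a\ge0}\Big[(\chi h^\flat)\big(x-(2a+1)v\big)-\big((1-\chi)h^\flat\big)\big(x+(2a+1)v\big)\Big].$$
The sum has finitely many nonzero terms at each $x$.

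For a confidence level $\delta\in(0,1)$, set
$$\varepsilon=\rho+\gamma\sqrt{\frac{d+p+\log(2T/\delta)}{n}} .$$
The constants $\Lambda,\Lambda',K_0$ are specified in Appendix A.

> **Algorithm 1: Adaptation via relative motion**
>
> **Input:** a source classifier $\hat h_0\in\mathcal H$ and the unlabeled samples, each split into $3(k+1)$ equal batches.
>
> **Initialize:** $\hat h_t=\hat h_0$ for $t<k$.
>
> **For** $t=k,\dots,T$, take three unused batches from each domain $t-j$, $0\le j\le k$.
>
> 1. Center the second and third batches at the mean of the first. Call their empirical measures $\hat\nu_j$ and $\hat\nu_j'$, and let $\hat\Sigma_j$ be the covariance of $\hat\nu_j$. Express all hypotheses in the centered coordinates of domain $t$, and build the probes from $g=\hat h_{t-1}$.
> 2. Find $m',v_1,\dots,v_k$ with $s\le\max_j|v_j|\le Bs$ such that
> $$\big\|\hat\Sigma_j-\hat\Sigma_0-(m'+v_j)^{\otimes2}+m'^{\otimes2}\big\|\le K_0\varepsilon\quad\text{for all }j, \tag{4}$$
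> and such that, for all $j,l$ and all probes $\varphi=\varphi_{W,\xi}$ with $v_j,v_l\in\operatorname{range}W$,
> $$\big|\sin\alpha'_l\,\hat\nu_j(\varphi)-\sin\alpha'_j\,\hat\nu_l(\varphi)+\sin(\alpha'_j-\alpha'_l)\,\hat\nu_0(\varphi)\big|\le K_0s\varepsilon, \tag{5}$$
> where $\alpha'_j=\xi\cdot W^\top v_j$. If there is no solution, keep $\hat h_t=\hat h_{t-1}$ and skip steps 3 and 4.
> 3. Take $j$ maximizing $|v_j|$, put $v=v_j$, and define $\hat D(h)=\hat\nu'_j(L_vh)-\hat\nu_0'(C_vL_vh)$.
> 4. If $\hat D(g)<0$, replace $\hat D$ by $-\hat D$. Output $\hat h_t\in\arg\max_{h\in\mathcal H}\hat D(h)$.

**Theorem 2.3 (Elimination of error propagation).** *There is an absolute constant $C$ with the following property. Let $\sigma\ge\gamma$, $\beta\in(0,1]$ and $K=(2kB\sigma/(\beta\gamma))^C$. Suppose the sequence has deformation at most $\rho$ and $(s,k,B)$-relative motion, and that:*

1. *every $\mu_t$ is $\sigma$-subgaussian;*
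2. *$\max_{h\in\mathcal H}D_t(h)\ge\beta$ for every $t$, and $D_0(\hat h_0)\ge\beta/2$;*
3. *$\mathcal W_2(P_{t-1}^\pm,P_t^\pm)\le\beta\gamma/(4k)$ for every $t$;*
4. *either $Bs\le\gamma/K$, or $|m_t|\ge2Bs$ for every $t\ge k$.*

*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_t(\hat h_t)\le\min_{h\in\mathcal H}R_t(h)+K\,\frac{\varepsilon}{s}\qquad\text{for all }k\le t\le T.$$
*If the marginals are known exactly, the same bound holds with $\varepsilon=\rho$.*

The proof is in Appendix A. The constant $K$ does not depend on $d$, $p$, $n$ or $T$. Conditions 3 and 4 prevent the classes from trading places unnoticed. Under the first alternative in condition 4, the class means may even coincide.

The source error does not appear in the bound. For example, with $\beta=0.2$, a source classifier with error $45\%$ becomes nearly optimal after $k$ unlabeled domains, provided $\varepsilon/s$ is small. The total deformation $T\rho$ is also unrestricted, so the final classes need not resemble the initial ones.

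For the mapping classes of [SNE+24], the theorem takes the following form.

**Corollary 2.4 (Smooth mappings).** *Assume the hypotheses of Theorem 2.3 other than the deformation bound, and suppose the marginals are known. Let each class lie in a ball of radius $R$, and let $P_t^\pm$ be the image of $P_{t-1}^\pm$ under a $C^1$ map of $\mathbb R^d$ whose Jacobian is within $2\epsilon$ of the identity in operator norm. Then the excess risk is at most $2K\epsilon R/s$ for all $t\ge k$. If the maps are displacements, then the labeled distribution $P_t$ is recovered exactly.*

## 3 Theoretical Guarantees under Random Displacements

The theorem applies to an arbitrary gradual sequence once its classes receive small independent offsets. Such offsets could model, for instance, batch effects that differ between the classes.

**Theorem 3.1 (Arbitrary sequences).** *There is an absolute constant $C'$ with the following property. Let $\sigma\ge\gamma$, $\ell=\log(4T/\delta)$ and $K'=(2\sigma\ell/(\beta\gamma))^{C'}$. Let $P_0^*,\dots,P_T^*$ be any balanced sequence with $\sigma$-subgaussian marginals such that, for every $t$,*
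$$\max_{h\in\mathcal H}D_t^*(h)\ge2\beta,\qquad \mathcal W_2(P_{t-1}^{*\pm},P_t^{*\pm})\le\rho .$$
*Let $Z_t^\pm$ be independent $\mathcal N(0,\theta^2I/d)$ vectors, with $d\ge3$. Obtain $P_t^\pm$ by translating $P_t^{*\pm}$ in one of two ways:*

- *(a) by $Z_t^\pm$, where $0<\theta\le\gamma/K'$;*
- *(b) by $Z_1^\pm+\dots+Z_t^\pm$, where $0<\theta\sqrt T\le\gamma/K'$.*

*If $D_0(\hat h_0)\ge\beta/2$, then with probability at least $1-2\delta$, Algorithm 1 with suitable parameters has excess risk at most $K'\varepsilon/\theta$ for all $C'\ell\le t\le T$.*

Consider known marginals and $\gamma=1$. In case (a), take $\theta=\sqrt\rho$. Every such sequence with sufficiently small steps $\rho$ then lies within $\widetilde O(\sqrt\rho)$ of one on which the excess risk stays $\widetilde O(\sqrt\rho)$, however far it travels.

In case (b), fix a path of Wasserstein length $\mathcal L$, add Brownian displacements of small total amplitude $\theta_0$, and observe $T$ evenly spaced domains. Then $\rho=\mathcal L/T$ and $\theta=\theta_0/\sqrt T$, so with $n$ samples per domain the excess risk is
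$$\widetilde O\left(\frac{\mathcal L}{\theta_0\sqrt T}+\frac1{\theta_0}\sqrt{\frac{(d+p)T}{n}}\right).$$
The contribution of the path length now decreases as domains are added. The corresponding term in [WLZ22, HWLZ24] is of order $\mathcal L$ for every $T$.

## 4 Optimality of the Bounds

The next result applies to every learner that produces $\hat h_t$ from domains $0,\dots,t$. Its outputs need not lie in $\mathcal H$.

**Theorem 4.1 (Lower bounds).** *There are absolute constants $c_0,\sigma,\gamma>0$ with the following property. For every $p\ge1$ and $d=p+3$, there is a class $\mathcal H$ as in Section 1.2 such that, for all $0<s\le c_0$, $0\le\rho\le c_0$ and $T\ge3$, every learner satisfies both statements below. Each holds on some sequence that obeys the hypotheses of Theorem 2.3 with $k=B=3$ and $\beta=1/2$.*

1. *Even if $P_0$ and all marginals are known, the expected excess risk at time $T$ is at least $c_0\min\{1,T\rho,\rho/s\}$.*
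2. *With $n$ unlabeled samples per domain and at most $ns^2$ labeled source samples, the expected excess risk at time $3$ is at least $c_0\min\{1,s^{-1}\sqrt{p/n}\}$.*

*For $s=0$, meaning that there is no relative motion, statement 1 holds with the bound $c_0\min\{1,T\rho\}$.*

Thus, for $T\ge1/s$, the bound of Theorem 2.3 on the worst excess risk over time is optimal up to the constant $K$ and the logarithmic term. The statistical term can be read as an exchange rate: over a bounded window, $n$ unlabeled samples per domain are worth about $ns^2$ labeled ones.

## 5 Conclusions

Error propagation can be eliminated without a manifold of favorable distributions. When the classes move relative to each other, the ratio of deformation to displacement determines the attainable excess risk, and small random displacements supply enough motion.

The results have several limitations. They concern two balanced classes, and the algorithm needs bounds on its parameters. We have not optimized the polynomial $K$. The guarantees are statistical: step 2 is a nonconvex search, for which we claim no polynomial running time. Extensions to more classes, to planar motion, and to class-wise rotations comparable in size to the displacements remain open.

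## References

[BB00] J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*, 2000.

[BBHP92] J. R. Bergen, P. J. Burt, R. Hingorani and S. Peleg. A three-frame algorithm for estimating two-component image motion. *IEEE TPAMI*, 1992.

[CZT+26] Z. Chen, Z. Zhuang, Y. Teng et al. Rethinking the flow-based gradual domain adaptation: a semi-dual optimal transport perspective. arXiv:2602.01179.

[dPNS13] M. C. du Plessis, G. Niu and M. Sugiyama. Clustering unclustered data. *TAAI*, 2013.

[Had95] P. Hadrava. Orbital elements of multiple spectroscopic stars. *Astron. Astrophys. Suppl.*, 1995.

[HCW+26] Y. Huang, Y. Cao, Z. Wang et al. Learning domain trajectories with flow matching for gradual domain adaptation. arXiv:2610.30685.

[HWH07] D. R. Hunter, S. Wang and T. P. Hettmansperger. Inference for mixtures of symmetric distributions. *Ann. Statist.*, 2007.

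[HWLZ24] Y. He, H. Wang, B. Li and H. Zhao. Gradual domain adaptation: theory and algorithms. *JMLR*, 2024.

[KML20] A. Kumar, T. Ma and P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.

[Kon14] A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. *ICML*, 2014.

[LNMS19] N. Lu, G. Niu, A. K. Menon and M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. *ICLR*, 2019.

[RMGL22] M. Roberts, P. Mani, S. Garg and Z. C. Lipton. Unsupervised learning under latent label shift. arXiv:2207.13179.

[SM90] M. Shizawa and K. Mase. Simultaneous multiple optical flow estimation. *ICPR*, 1990.

[SNE+24] A. H. Saberi, A. Najafi, A. Emrani, A. Behjati, Y. Zolfimoselo, M. Shadrooy, A. Motahari and B. H. Khalaj. Gradual domain adaptation via manifold-constrained distributionally robust optimization. arXiv:2410.14061.

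[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[vdVW96] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[WLZ22] H. Wang, B. Li and H. Zhao. Understanding gradual domain adaptation: improved analysis, optimal path and beyond. *ICML*, 2022.

[WSCM21] C. Wei, K. Shen, Y. Chen and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.

[XLTK95] G. Xu, H. Liu, L. Tong and T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.*, 1995.

## A Proofs for the Theorems and Corollaries

### Proof of Theorem 2.3

Rescale so that $\gamma=1$. In this proof and in Appendix B, $\lesssim$ and $O(\cdot)$ hide factors bounded by $(2kB\sigma/\beta)^{C_1}$ with $C_1$ absolute.

We may assume that $\varepsilon/s$ is smaller than the reciprocal of any prescribed factor of this form, since otherwise the conclusion is trivial for large $C$. Subgaussianity gives $|m_t|\le\sigma$, so $s\lesssim1$. Hence $\varepsilon$ is also small, and the batch size $n'$ is at least $d$.

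Fix $t\ge k$ and condition on all batches used earlier. Suppose inductively that
$$D_t(\hat h_{t-1})\ge\beta/4. \tag{6}$$
Let $\nu_j$ be $\mu_{t-j}$ centered at its *estimated* mean. Put $S=\nu_0$, and let $D$ be $D_t$ in the same coordinates, so that $|D|\le S$ and $D(g)\ge\beta/4$. With $u_0=0$, define probability measures $\nu_j^*$ by
$$\nu_j^*(f)=S(C_{u_j}f)+D(A_{u_j}f).$$
These are the marginals obtained by displacing the current classes without deforming them. They satisfy (2) and (3). Writing $m=m_t$, they also satisfy
$$\operatorname{Cov}\nu_j^*-\operatorname{Cov}\nu_0^*=(m+u_j)^{\otimes2}-m^{\otimes2}. \tag{7}$$

Set $\Lambda=64\sigma/\beta$, $b_0=\beta/(16\Lambda^8)$ and $\Lambda'=4\Lambda/b_0$. We use four lemmas, which are proved in Appendix B.

**Lemma A.1 (Inversion).** *Let $s\le|v|\le Bs$, $e=v/|v|$ and $\omega(x)=1+|e\cdot x|$. Let $h$ be $C^2$ with $|h|,|\nabla h|,\|\nabla^2h\|\le1$.*

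*(a) We have $A_vL_vh=h$, $L_{-v}=-L_v$, and $|\nabla L_vh|\lesssim\omega/s$ almost everywhere. Moreover, $L_vh(x)$ is the integral of $h$ against a signed measure, independent of $h$, of total variation $\lesssim\omega(x)/s$.*

*(b) Suppose $|u|\le Bs$, $1\lesssim c\lesssim1$, $|v-cu|\lesssim\varepsilon$ and $|v-u|\lesssim\varepsilon/s$. Then, pointwise,*
$$|A_uL_vh-h/c|+|(C_u-C_v)L_vh|\lesssim\omega\,\varepsilon/s .$$

**Lemma A.2 (Sampling and deformation).** *With probability at least $1-\delta/T$, the estimated means are accurate to $O(\varepsilon)$, and for all $j$,*
$$\|\hat\Sigma_j-\operatorname{Cov}\nu_j^*\|+\sup_{\text{probes }\varphi}|\hat\nu_j(\varphi)-\nu_j^*(\varphi)|\lesssim\varepsilon. \tag{8}$$
*On the same event, for the index $j$ and vector $v$ of step 3,*
$$\sup_{h\in\mathcal H}\big|\hat D(h)-\nu_j^*(L_vh)+S(C_vL_vh)\big|\lesssim\varepsilon/s. \tag{9}$$
*The implied constants do not depend on $K_0$.*

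We work on this event. By (3), (7) and (8), we can fix $K_0\lesssim1$ so that $(m,u_1,\dots,u_k)$ satisfies (4) and (5). Here we use that all the sines in (5) are $O(s)$. Thus step 2 has a solution.

**Lemma A.3 (Probes detect the labels).** *For every $W$, there is a ball of radius $\gtrsim1$ inside $\{|\xi|\le\Lambda'\}$ on which $|D(\varphi_{W,\xi})|\gtrsim1$.*

**Lemma A.4 (Stability of the motion).** *Take any solution of step 2. After possibly negating all its vectors, there is $c\in[1/(2B),B]$ such that*
$$\max_j|v_j-cu_j|\lesssim\varepsilon,\qquad\max_j|v_j-u_j|\lesssim\varepsilon/s .$$

Negating a solution negates $\hat D$, by Lemma A.1(a), and step 4 cancels this change. We may therefore use the sign given by Lemma A.4. By the definition of $\nu_j^*$,
$$\nu_j^*(L_vh)-S(C_vL_vh)=D(A_{u_j}L_vh)+S\big((C_{u_j}-C_v)L_vh\big).$$
Since $|D|\le S$ and $S(\omega)\lesssim1$, Lemma A.1(b) and (9) give
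$$\sup_{h\in\mathcal H}|\hat D(h)-D(h)/c|\lesssim\varepsilon/s. \tag{10}$$
By (6) and the smallness of $\varepsilon/s$, we have $\hat D(g)>0$, so step 4 keeps this sign. Its maximizer then satisfies
$$D_t(\hat h_t)\ge\max_{h\in\mathcal H}D_t(h)-O(\varepsilon/s)\ge\beta/2 .$$
The first inequality is the required risk bound.

It remains to close the induction. By condition 3, $|D_{t+1}(h)-D_t(h)|\le\beta/(4k)$ for all $h\in\mathcal H$. This gives (6) at time $t+1$. It also gives the base case $D_k(\hat h_0)\ge\beta/4$. A union bound over $t$ completes the proof. With known marginals all sampling errors vanish, and the same argument applies with $\varepsilon=\rho$. ∎

### Proof of Corollary 2.4

Let $X,X'$ be independent draws from $P_{t-1}^\pm$, and write the map as $x\mapsto x+a(x)$, where $a$ is $2\epsilon$-Lipschitz. The squared distance between the centered class-conditionals is at most
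$$\mathbb E|a(X)-\mathbb Ea(X)|^2=\tfrac12\mathbb E|a(X)-a(X')|^2\le4\epsilon^2\,\mathbb E|X-\mathbb EX|^2\le4\epsilon^2R^2 .$$
So Theorem 2.3 applies with $\rho=2\epsilon R$.

For displacements we have $\varepsilon=0$, and Lemma A.4 gives $v_j=u_j$ up to the sign that step 4 resolves. By (1), $\hat D(h)=D(h)$ for every smooth compactly supported $h$. This determines $D_t$, and hence $P_t^\pm=\mu_t\pm D_t$. ∎

### Proof of Theorem 3.1

We may assume that $\rho\le\theta/K'$, since otherwise the bound is trivial. In this proof, $O(\cdot)$ hides absolute constants.

With probability at least $1-\delta/2$, every $Z_t^\pm$ has length $O(\theta\sqrt\ell)$ and every partial sum has length $O(\theta\sqrt{T\ell})$. For large $C'$, all offsets then have length at most $\beta\gamma$. The perturbed marginals are therefore $O(\sigma)$-subgaussian, and $\max_hD_t(h)\ge\beta$. The deformation is at most $\rho$, and each step has size $O(\theta\sqrt\ell)$.

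Consider four consecutive domains, and the $d\times3$ matrix of successive differences of $m_t$. The offsets contribute $\theta d^{-1/2}\Gamma M$, where $\Gamma$ is a standard Gaussian matrix and $M$ is a fixed invertible $3\times3$ matrix depending only on the case (a) or (b).

There is an absolute $c_1>0$ such that this contribution has smallest singular value at least $c_1\theta$ with probability at least $1/2$, for every $d\ge3$. Indeed, $\Gamma$ has full rank almost surely, and $\Gamma^\top\Gamma/d\to I_3$ as $d\to\infty$. The sequence $P^*$ contributes a matrix of norm at most $\sqrt3\rho\le c_1\theta/2$.

These events are independent for disjoint blocks of four domains. Take $k$ to be a large constant multiple of $\ell$. With probability at least $1-\delta/2$, every window of $k+1$ domains then contains a block whose matrix has smallest singular value at least $c_1\theta/2$.

Put $s=c_1\theta/8$. If all the $u_j$ in a window were within $s$ of a two-dimensional subspace, that matrix would be within $2\sqrt3s<c_1\theta/2$ of a matrix of rank at most two, which is impossible. Thus the sequence has $(s,k,B)$-relative motion with $B=O(\ell^{3/2})$.

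For large $C'$, condition 3 and the first alternative of condition 4 hold as well. Applying Theorem 2.3 conditionally on the offsets gives the result. ∎

### Proof of Theorem 4.1

All constants in this proof are absolute.

**Construction.** Write features as $(x,z)\in\mathbb R^3\times\mathbb R^p$. The variable $z$ is uniform on the basis vectors $e_1,\dots,e_p$. Define two densities on $\mathbb R^3$:

- $f^+$ is uniform on the ball of radius $6$ about the origin, where it takes the value $f_0$.
- $f^-$ equals $f_0$ on the ball of radius $3$ about the origin. Its remaining mass $7/8$ is uniform on a unit ball about a point $x_0$ with $|x_0|=12$.

Fix a smooth radial function $b\not\equiv0$ with $\int b=0$ and $|b|\le f_0/2$. Choose it nonnegative for $|x|\le1/2$, nonpositive for $1\le|x|\le3/2$, and zero elsewhere.

Let $w_t$ cycle through the vertices of a regular tetrahedron of edge $3s$ centered at the origin. For small $c_0$ we have $|w_t|\le1/10$. Given $\tau\in\{\pm1\}^p$, $\kappa_t\in[0,1]$ and $\iota\in\{0,1\}$, let the density of $x$ given $z=e_a$ and the label $\pm$ be
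$$f^\pm(x\mp w_t)\pm\kappa_t\tau_a\,b(x\mp\iota w_t).$$

Since $b$ has zero integral and zero first moment, $m_t=w_t-\frac7{16}x_0$. The three edges at a vertex form a matrix with smallest singular value $3s/\sqrt2>\sqrt3s$, so the sequence has $(s,3,3)$-relative motion. Also $|m_t|\ge5$, which gives condition 4. The supports are bounded, which gives condition 1.

Choose smooth compactly supported functions $h^0,h^1:\mathbb R^3\to[-1,1]$ as follows:

- $h^0$ equals $0$ for $|x|\le2$, equals $1$ for $2.5\le|x|\le7$, and equals $-1$ for $|x-x_0|\le2$.
- $h^1$ equals $1$ for $|x|\le0.6$, equals $-1$ for $0.9\le|x|\le1.6$, and equals $0$ for $|x|\ge1.9$.

Let $\psi:\mathbb R^p\to[0,1]$ be a smooth radial bump of radius $1/2$ with $\psi(0)=1$ and a profile independent of $p$. Let $\mathcal H$ consist of the $2^p$ functions
$$h_\tau(x,z)=h^0(x)+h^1(x)\sum_a\tau_a\psi(z-e_a).$$
Their first two derivatives are bounded by absolute constants, and the pseudo-dimension is at most $p$. Every $h\in\mathcal H$ has $D_t(h)\ge7/8-\|b\|_1\ge1/2$, so condition 2 holds with any fixed $\hat h_0$.

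The function $h_\tau$ is Bayes optimal for the sequence indexed by $\tau$. The excess risk of any $[-1,1]$-valued $h$ is therefore $\frac12\int(d|D_t|-h\,dD_t)$.

On the cell $\{|x|\le2,\ z=e_a\}$, the measure $D_t$ has total variation $\kappa_t\|b\|_1/p$, and it changes sign with $\tau_a$. For any $h$, the contributions of this cell under $\tau_a=+1$ and $\tau_a=-1$ thus sum to $\kappa_t\|b\|_1/p$.

Suppose that flipping any one coordinate of $\tau$ changes the law of the observations by at most $1/2$ in total variation. Averaging over uniform $\tau$, as in Assouad's lemma, gives
$$\text{expected excess risk at time }t\ \ge\ \kappa_t\|b\|_1/4. \tag{11}$$

**Statement 1.** Take $\iota=0$ and $\kappa_t=c_2\min\{1,t\rho,\rho/s\}$, omitting the last term if $s=0$. Neither $P_0$ nor any marginal depends on $\tau$, so (11) applies. It remains to bound the deformation.

Write $b=\operatorname{div}V$ for a smooth radial vector field $V$ supported in $|x|\le3/2$. After undoing the displacements, consecutive conditional densities differ, up to sign, by the divergence of
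$$\kappa_tV(\cdot\pm w_t)-\kappa_{t-1}V(\cdot\pm w_{t-1}).$$
This field has size $O(|\kappa_t-\kappa_{t-1}|+\kappa_ts)=O(c_2\rho)$. It is supported where both densities are at least $f_0/2$.

Apply the Benamou–Brenier formula [BB00] to the linear interpolation of the two densities. It bounds their $\mathcal W_2$ distance by $O(c_2\rho)$, which is at most $\rho$ for small $c_2$. Each full step has size at most $3s+\rho$, so condition 3 holds for small $c_0$.

**Statement 2.** Take $\iota=1$ and $\kappa_t=\kappa=c_2\min\{1,s^{-1}\sqrt{p/n}\}$. The deformation is zero. On the cell with $z=e_a$, the conditional density of the marginal is
$$f_0+\tfrac12\kappa\tau_a\big(b(x-w_t)-b(x+w_t)\big).$$
Flipping $\tau_a$ therefore contributes Kullback–Leibler divergence $O(\kappa^2s^2/p)$ per unlabeled sample, and $O(\kappa^2/p)$ per labeled sample. Up to time $3$, the total is $O(\kappa^2ns^2/p)=O(c_2^2)$. Pinsker's inequality and (11) complete the proof. ∎

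## B Proofs for the Lemmas

### Proof of Lemma A.1

(a) Write $x=x_\perp+(e\cdot x)e$, so that $G(x)=\int_0^{e\cdot x}h(x_\perp+\lambda e)\,d\lambda$. Then $\partial_eG=h$, and $|\nabla G|,\|\nabla^2G\|\lesssim\omega$. In particular, $A_vG/|v|=h-h^\flat$.

The two sums in $A_vJ$ telescope to $\chi h^\flat$ and $(1-\chi)h^\flat$. Hence $A_vL_vh=h$. Replacing $v$ by $-v$ negates $G$ and exchanges $\chi$ with $1-\chi$, so $L_{-v}=-L_v$.

The bounds on $h$ give $|h^\flat|,|\nabla h^\flat|\lesssim s$, so each term of $J$ is $O(s)$-Lipschitz. Only $O(\omega(x)/s)$ terms are nonzero near $x$. Thus $|\nabla J|\lesssim\omega$ and $|\nabla L_vh|\lesssim\omega/s$.

Each term of $J$ integrates $h$ against a measure of bounded total variation, and $G/|v|$ does so against a measure of total variation at most $|e\cdot x|/s$. This proves the last claim.

(b) For $|y|\lesssim s$, the gradients in $y$ of $C_yG(x)$ and of $A_yG(x)-y\cdot\nabla G(x)$ are $O(s\,\omega(x))$, by the Hessian bound. Since $|u-v|\lesssim\varepsilon/s$,
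$$(C_u-C_v)G=O(\varepsilon\omega),\qquad (A_u-A_v)G=(u-v)\cdot\nabla G+O(\varepsilon\omega).$$
Also $u-v=(1/c-1)v+O(\varepsilon)$, so
$$(u-v)\cdot\nabla G=(1/c-1)|v|\,h+O(\varepsilon\omega).$$
The gradient bound on $J$ shows that $(A_u-A_v)J$ and $(C_u-C_v)J$ are $O(\omega\varepsilon/s)$. Dividing the estimates for $G$ by $|v|\ge s$ and using $A_vL_vh=h$ gives the claim. ∎

### Proof of Lemma A.2

Besides symmetrization and Dudley's entropy bound, we use three standard facts about a sample of size $n'$.

- The empirical mean and covariance of a $\sigma$-subgaussian law have errors at most absolute multiples of $\sigma a$ and $\sigma^2(a+a^2)$, where $a=\sqrt{(d+\lambda)/n'}$, with probability at least $1-4e^{-\lambda}$ [Ver18].
- For every probability measure $Q$ and $a\in(0,1)$, the class $\mathcal H$ has an $a$-net in $L^2(Q)$ of size at most $(C_2/a)^{C_2p}$, with $C_2$ absolute [vdVW96, Theorem 2.6.7].
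- Suppose that replacing one sample point $x$ by $x'$ changes a statistic by at most $(w(x)+w(x'))/n'$, where $w(X)$ has subgaussian norm at most $M$. Then, with probability at least $1-2e^{-\lambda}$, the statistic exceeds its mean by at most an absolute multiple of $M\sqrt{\lambda/n'}$ [Kon14].

We apply them with $\lambda$ a constant multiple of $\log(2kT/\delta)$.

**Means and covariances.** The first fact controls the estimated means. Condition on the first batches. Corresponding classes of $\nu_j$ and $\nu_j^*$ have centered versions within $k\rho$, and means within $O(\varepsilon)$. Therefore
$$\mathcal W_2(\nu_j,\nu_j^*)\lesssim\varepsilon. \tag{12}$$
The standard deviations of these two laws in any direction are $O(1)$ and differ by $O(\varepsilon)$. Together with the first fact, this gives the covariance bound in (8).

**Probes.** Probes are bounded by $1$ and are $O(1)$-Lipschitz, so (12) bounds $|\nu_j(\varphi)-\nu_j^*(\varphi)|$ by $O(\varepsilon)$. Directly from their definition,
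$$|\varphi_{W,\xi}(x)-\varphi_{W',\xi'}(x)|\lesssim|(W-W')^\top x|+\big(\|W-W'\|_F+|\xi-\xi'|\big)\big(1+|W^\top x|\big).$$
Hence $(W,\xi)\mapsto\varphi_{W,\xi}\in L^2(\hat\nu_j)$ is Lipschitz with constant $O(1+\|\hat M\|^{1/2})$, where $\hat M$ is the empirical second moment matrix. Since $n'\ge d$, we have $\mathbb E\|\hat M\|\lesssim1$.

The parameters range over a set of diameter $O(1)$ in dimension at most $4d+4$. Dudley's bound therefore gives expected uniform deviation $O(\sqrt{d/n'})$. The third fact completes (8).

**The final estimate.** Condition also on the second batches, which fixes $j$ and $v$. The gradient bound in Lemma A.1(a), together with (12) and Cauchy–Schwarz, gives
$$|\nu_j(L_vh)-\nu_j^*(L_vh)|\lesssim\varepsilon/s.$$

The total variation bound lets us write $L_vh(x)=\mathbb E_U[a(x,U)\,h(Y(x,U))]$, with $U$ uniform on $[0,1]$ and $|a(x,U)|\lesssim\omega(x)/s$. Fix $U$ and the sample, and let $a_i,Y_i$ be the resulting weights and points. Apply the second fact to the measure that gives $Y_i$ mass proportional to $a_i^2$. For independent random signs $\varsigma_i$, Dudley's bound yields
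$$\mathbb E_\varsigma\sup_{h\in\mathcal H}\Big|\sum_i\varsigma_ia_ih(Y_i)\Big|\lesssim\sqrt{p\sum_ia_i^2}.$$
Averaging over $U$ and the sample shows that the expected uniform deviation of $\hat\nu_j'(L_vh)$ is $O(s^{-1}\sqrt{p/n'})$. The third fact applies with $w=O(\omega/s)$. The same argument handles $\hat\nu_0'(C_vL_vh)$, which proves (9). ∎

### Proof of Lemma A.3

The second moment of $S$ in each direction is at most $2\sigma^2$. Let
$$\psi(x)=e^{-|W^\top x|^2/(2\Lambda^2)}g(x),\qquad \bar\psi(x)=\mathbb E_{z\sim\mathcal N(0,\Lambda^{-2}I_q)}\psi(x+Wz).$$
Then $|D(g)-D(\psi)|\le4\sigma^2/\Lambda^2\le\beta/16$. Since $\psi$ is $2$-Lipschitz, $|\psi-\bar\psi|\le4/\Lambda\le\beta/16$. Thus $D(\bar\psi)\ge\beta/8$.

Fourier inversion in the $q$ variables $W^\top x$ gives
$$\bar\psi=\Lambda^{2q}\,\mathbb E_{\xi\sim\mathcal N(0,\Lambda^2I_q)}\varphi_{W,\xi}.$$
Hence $\mathbb E_\xi|D(\varphi_{W,\xi})|\ge2b_0$. Since $|D(\varphi_{W,\xi})|\le1$, the event $|D(\varphi_{W,\xi})|\ge b_0$ has probability at least $b_0$. By Markov's inequality, the event $|\xi|>3\Lambda/b_0$ has probability less than $b_0$. So some $\xi_0$ with $|\xi_0|\le3\Lambda/b_0$ has $|D(\varphi_{W,\xi_0})|\ge b_0$.

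The map $\xi\mapsto D(\varphi_{W,\xi})$ has Lipschitz constant at most $S(|W^\top x|)+2\Lambda\le3\Lambda$. Its modulus is therefore at least $b_0/2$ on the ball of radius $b_0/(6\Lambda)$ about $\xi_0$. ∎

### Proof of Lemma A.4

For a quadratic form $Q$, write $\|Q\|=\sup_{|y|=1}|Q(y)|$. We repeatedly use the elementary inequality
$$\sup_{|y|=1}|(a\cdot y)(a'\cdot y)|\ge\tfrac12|a||a'|. \tag{13}$$
The constraints of step 2 are invariant under negation. Choose the sign so that
$$r:=\max_j|v_j-u_j|\le\max_j|v_j+u_j|,$$
and put $\zeta=\varepsilon+sr$.

**Step 1: the directions.** Fix $j,l$, and choose $W$ whose range contains $u_j,u_l,v_j,v_l$. Let $\varphi=\varphi_{W,\xi}$ be a probe and $\alpha_j=\xi\cdot W^\top u_j$. Combining (5), (8) and (2) gives
$$|iF_1D(\varphi)+F_2S(\varphi)|\lesssim s\varepsilon,$$
where
$$F_1=\sin\alpha_l'\sin\alpha_j-\sin\alpha_j'\sin\alpha_l,$$
$$F_2=\sin\alpha_l'\cos\alpha_j-\sin\alpha_j'\cos\alpha_l+\sin(\alpha_j'-\alpha_l').$$
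Both $F_2$ and $F_1-(\alpha_l'\alpha_j-\alpha_j'\alpha_l)$ vanish at $\alpha'=\alpha$. Their gradients in $\alpha'$ are $O(s^2)$, because all phases are $O(s)$. Both are therefore $O(s^2r)$.

Define
$$Q_{jl}(y)=(u_j\cdot y)(v_l\cdot y)-(u_l\cdot y)(v_j\cdot y).$$
On the ball of Lemma A.3, we obtain $|Q_{jl}(W\xi)|\lesssim s\zeta$. Every quadratic form satisfies $2Q(y)=Q(y_0+y)+Q(y_0-y)-2Q(y_0)$, and $Q_{jl}$ depends only on the projection onto the range of $W$. Consequently,
$$\|Q_{jl}\|\lesssim s\zeta\qquad\text{for all }j,l. \tag{14}$$

By Definition 2.2, we can choose $j,l$ and a unit vector $y\perp u_j$ with $|u_j|\ge s$ and $u_l\cdot y\ge s$. Evaluating $Q_{jl}(y)$ gives $|v_j\cdot y|\lesssim\zeta$. Polarizing (14) gives
$$\big|(v_l\cdot y)u_j-(u_l\cdot y)v_j-(v_j\cdot y)u_l\big|\lesssim s\zeta .$$
Thus $|v_j-cu_j|\lesssim\zeta$, where $c=(v_l\cdot y)/(u_l\cdot y)$ satisfies $|c|\le B$.

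For any index $a$, the form $Q_{ja}$ is unchanged when $v_j,v_a$ are replaced by $v_j-cu_j$ and $v_a-cu_a$. By (13) and (14),
$$\max_a|v_a-cu_a|\lesssim\zeta. \tag{15}$$

**Step 2: the scale, when $s$ is small.** By (4), (7) and (8), for every $j$ and every unit vector $y$,
$$(u_j\cdot y)\big((2m+u_j)\cdot y\big)=(v_j\cdot y)\big((2m'+v_j)\cdot y\big)+O(\varepsilon). \tag{16}$$
For $y\perp m'$, the right side is $c^2(u_j\cdot y)^2+O(\varepsilon+s\zeta)$, by (15). Let a tilde denote projection onto the orthogonal complement of $m'$. Then (13) gives
$$|\tilde u_j|\,\big|2\tilde m+(1-c^2)\tilde u_j\big|\lesssim\varepsilon+s\zeta .$$

Choose $u_j$ at distance at least $s$ from $\operatorname{span}(m')$, and $u_l$ at distance at least $s$ from $\operatorname{span}(m',u_j)$. Then $|\tilde u_j|$, $|\tilde u_l|$ and $|\tilde u_j-\tilde u_l|$ are all at least $s$. Subtracting the vectors $2\tilde m+(1-c^2)\tilde u_j$ and $2\tilde m+(1-c^2)\tilde u_l$ yields
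$$|1-c^2|\,s\lesssim\varepsilon/s+\zeta.$$
By our choice of sign and (15),
$$r\le\big||c|-1\big|\,Bs+O(\zeta)\lesssim\varepsilon/s+sr .$$
Hence there is $s_0\gtrsim1$ such that $r\lesssim\varepsilon/s$ whenever $s\le s_0$.

**Step 3: the scale, when $s>s_0$.** Take $K\ge1/s_0$. Condition 4 then gives $|m|\ge2Bs$. With $u_0=v_0=0$, put
$$a_j=m+u_j,\qquad a_j'=m'+v_j,\qquad E_j=a_j'^{\otimes2}-a_j^{\otimes2}.$$
Equation (16) says that $\|E_j-E_0\|\lesssim\varepsilon$ for all $j$.

Choose $j$ and a unit vector $y\perp m,m'$ with $a_j\cdot y\ge s\gtrsim1$. Since $E_0y=0$,
$$(a_j'\cdot y)a_j'=(a_j\cdot y)a_j+O(\varepsilon).$$
Taking the inner product with $y$ gives $a'_j\cdot y=\pm a_j\cdot y+O(\varepsilon)$, and hence $a_j'=\pm a_j+O(\varepsilon)$. Thus $\|E_j\|\lesssim\varepsilon$, and so $\|E_l\|\lesssim\varepsilon$ for every $l$.

The quadratic form of $E_l$ is the product of the linear forms given by $a_l'-a_l$ and $a_l'+a_l$. Since $|a_l|\ge Bs\gtrsim1$, inequality (13) gives $a_l'=\pm a_l+O(\varepsilon)$ for each $l$. If the signs for $0$ and $l$ differed, then
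$$|v_l|\ge|2m+u_l|-O(\varepsilon)>Bs,$$
which step 2 of the algorithm excludes. All signs therefore agree, and $r\lesssim\varepsilon\lesssim\varepsilon/s$.

**Step 4: conclusion.** In both cases $r\lesssim\varepsilon/s$, so $\zeta\lesssim\varepsilon$, and (15) is the first claimed estimate. Since $\max_j|v_j|\ge s$ and $\varepsilon/s$ is small, (15) also gives $|c|\ge1/(2B)$.

If $c\le-1/(2B)$, then
$$\max_j|v_j-u_j|-\max_j|v_j+u_j|\ge s/B-O(\varepsilon)>0,$$
contrary to our choice of sign. Hence $c\ge1/(2B)$. ∎
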